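# Relaxation and Cooling in Harmony Theory: A Trichotomy for the Completion Task With Boolean Laws

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

### The Cost of Completion

A mathematical theory of computation should say which tasks its machines can perform in a reasonable time. Harmony theory (Smolensky, 1986) was offered as the beginning of such a theory for subsymbolic machines. Its task is *completion*: Some features of a situation are given, and the rest must be filled in. Its machines clamp the givens and relax under a harmony function, which stays the same whichever features happen to be given.

Smolensky's realizability theorem guarantees that a best completion is eventually found, but does not say when. Showing that a particular network is slow does not settle the matter, since the theory allows other strengths and any number of new, endogenous features. We therefore need to ask for which environments *some* harmony function makes completion fast. We should also ask what cooling contributes, since Smolensky regarded it as a distinctive ingredient of his account.

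This paper answers both questions for environments governed by a fixed finite collection of laws on binary features. Every such collection falls into exactly one of three classes.

1. A suitable network at **fixed temperature** completes every consistent input in polynomial time, from every initial state.
2. For some environments, every fixed-temperature machine needs exponential time on some input and initial state. But a suitable network that is **cooled, staying near equilibrium,** always needs only polynomial time.
3. For some environments, **both methods** need exponential time.

Up to an exchange of 0 and 1, the middle class consists of the Horn laws, those of forward chaining, that are not already in the first class.

The lower bounds use no complexity assumption, and they allow any number of endogenous features with any interactions. They require that visible features change one at a time, or in parallel updates reducible to this, as in harmonium. They do not cover cooling far from equilibrium. The upper bounds use heat bath networks of the kind Smolensky called simulation machines.

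### Structure of the Paper

Section 1 develops the ideas informally. Section 2 states the classification and applies it to qualitative equations. The Appendix discusses earlier work and contains the formal definitions, four supporting theorems, and all proofs.

## SECTION 1: CONFLICTING DEMANDS ON A HARMONY FUNCTION

### A SINGLE SCHEMA

Consider a schema with $m$ pairs of features. Any complete pair, say *cake* and *candles*, activates the schema, and the active schema turns on all its features. Call a state *transitional* if exactly one pair is complete.

Suppose first that one pair is given. Then the machine must get from the transitional states to the fully active state. If it is to do this quickly, the transitional states *taken together* cannot be much more probable than the states adjacent to the fully active one.

Now suppose the schema is active when one of its features is contradicted, while one member of each pair is given as present. The machine must withdraw the schema, and on the way it passes through a transitional state. Which states it may use depends on which members were given, and there are exponentially many possibilities. For withdrawal to be quick, the transitional states for *each separate possibility* must be nearly as probable as the state from which the machine began.

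These two demands are incompatible. Both concern only the distribution of the visible features, so adding endogenous features cannot reconcile them.

> *Point 1. At fixed temperature, no harmony function supports both rapid activation and rapid withdrawal of this schema for all choices of givens.*

### PROPAGATION OF GIVENS

Cooling allows different demands to be met at different times. At high temperature, entropy can hold every unknown feature off, so that only givens remain on. As the temperature falls, weaker and weaker rules come into force and turn on their consequences.

The danger is an avalanche, in which one new rule moves the equilibrium farther than the machine can follow. For Horn laws, endogenous features can break every avalanche into single inferences.

> *Point 2. Cooling can carry out forward chaining in polynomial time while the machine stays near equilibrium.*

### WELL-SEPARATED STATES

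Suppose the environment has exponentially many states, any two differing in a fixed fraction of the features. Parity laws produce such environments. To reach an answer, the machine must first pass through a near miss.

A near miss has many wrong features, and none of them is given. If we clamp some of them at their wrong values, the near miss can only become more probable. So if near misses were probable for many inputs, they would be probable for a far larger number of extended inputs. A count shows that there are not enough extended inputs for this.

> *Point 3. With exponentially many well-separated states, there are inputs whose answers typically lie behind a barrier, whatever the harmony function and temperature.*

## SECTION 2: THE THREE CLASSES OF LAWS

### LAWS AND ENVIRONMENTS

A *law* is a relation on a fixed number of binary features. For a finite set $\Gamma$ of laws, a *$\Gamma$-environment* is the set of states of $n$ features that satisfy some list of instances of these laws. The classes are defined by the clauses needed to express the laws as conjunctions.

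**Class I.** One of the following three kinds of clauses suffices for all the laws:

- clauses with at most two literals;
- single literals, implications $x\to y$, and clauses with only negative literals;
- single literals, implications $x\to y$, and clauses with only positive literals.

**Class II.** $\Gamma$ is not in Class I, but either Horn clauses (at most one positive literal) suffice for all the laws, or dual Horn clauses (at most one negative literal) do.

**Class III.** All other $\Gamma$.

### THE TRICHOTOMY THEOREM

A *relaxation machine* runs at fixed temperature. Its *settling time* is the time it needs to find an answer from the worst initial state.

A *cooling machine* starts with random values for the unknowns. It *succeeds within budget $K$* if it finds an answer within $K$ steps, passing only through states whose probability is at most $K$ times their equilibrium probability.

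A *small* machine is a heat bath network of polynomial size with interactions of bounded order. An input is *consistent* if some state of the environment completes it.

**Theorem 1: Trichotomy.** *Let $\Gamma$ be a finite set of Boolean laws. The polynomials and the constant $\delta>0$ below depend only on $\Gamma$.*

**I:** *If $\Gamma$ is in Class I, every $\Gamma$-environment has a small relaxation machine, without endogenous features, whose settling time is polynomial on every consistent input.*

**II:** *If $\Gamma$ is in Class II, then for all large $n$ there is a $\Gamma$-environment for which every relaxation machine has settling time at least $e^{\delta n}$ on some consistent input. However, every $\Gamma$-environment has a small cooling machine that, on every consistent input, succeeds within a polynomial budget with probability at least $0.9$.*

**III:** *If $\Gamma$ is in Class III, then for all large $n$ there is a $\Gamma$-environment for which the same lower bound on settling time holds. Moreover, every cooling machine for it has a consistent input on which it succeeds within budget $e^{\delta n}$ with probability at most $e^{-\delta n}$.*

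The random start gives cooling no unfair advantage in Part II, since one preliminary sweep at infinite temperature randomizes any initial state. Nor do the lower bounds merely reflect intractability. Horn laws are solved by forward chaining, and parity laws, which lie in Class III, by Gaussian elimination.

### AN APPLICATION: QUALITATIVE EQUATIONS

Smolensky's circuit model is built from qualitative equations such as $X=Y+Z$. Fix the bits recording that all three quantities change. The direction bits $(X,Y,Z)$ may then take any values except $011$ and $100$.

Relations defined by two-literal, Horn, and dual Horn clauses are closed under majority, AND, and OR, respectively. This relation has none of these closure properties:

$$\mathrm{maj}(010,001,111)=011,\qquad 110\wedge101=100,\qquad 010\vee001=011.$$

The law is therefore in Class III. Although the model handles one small circuit, neither relaxation nor near-equilibrium cooling can handle arbitrary systems of such equations in subexponential time, whatever endogenous features are added.

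## CONCLUSIONS

Smolensky observed that his cooled network reached its decisions in the order that forward chaining would. Theorem 1 shows how closely the two are connected. For finite sets of Boolean laws, the additional cases that near-equilibrium cooling makes tractable are exactly those solved by forward chaining or its dual. No redesign of a fixed-temperature machine can replace it.

Several questions remain. I have not classified laws on features with more than two values. The networks for Class II use strengths that span an exponential range, and I do not know whether the trace learning procedure could find them. Finally, nothing here limits cooling far from equilibrium. Symmetric networks started in a prepared state can simulate general computations (Orponen, 1996), so I do not expect comparable bounds there.

## APPENDIX: FORMAL PRESENTATION OF THE THEOREMS

Several lines of research bear on these results. Symmetric networks can represent arbitrary propositional constraints in their optima (Pinkas, 1991), and sufficiently slow cooling finds the optima (Geman & Geman, 1984). Exponential bottlenecks have been found for particular energy functions, including those for cliques (Jerrum, 1992), restricted Boltzmann machines (Roussel, Cocco, & Monasson, 2021), and expander codes (Hong, Guo, & Lucas, 2024). The closest precedent for Part II is Wegener (2005), who showed that cooling can beat every fixed temperature for a given natural objective.

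Those bounds concern specified energy functions, whereas the present ones hold for all energy functions at once. Bounds with a similar quantifier are known for unit propagation (Bessiere, Katsirelos, Narodytska, & Walsh, 2009). Gupta, Jalal, Parulekar, Price, and Xun (2024) prove hardness of posterior sampling for all algorithms, under a cryptographic assumption.

The form of the classification descends from Schaefer (1978). Boolean laws have also been classified by the connectivity of their solutions (Gopalan, Kolaitis, Maneva, & Papadimitriou, 2009) and by algorithmic stability (Wang & Yoshida, 2026). The classes themselves are familiar: Class I is bounded strict width, and Classes I and II together are bounded width (Feder & Vardi, 1998). To my knowledge, their dynamical characterization is new.

The Lemma below is the standard bottleneck argument. The proof of Theorem 5 adapts the encoding method of Razborov (1995), and both the encoding and the passage to a spread subfamily used by Alweiss, Lovett, Wu, and Zhang (2021).

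### Preliminary Definitions

**Def.** An *environment* is a nonempty set $E\subseteq\{0,1\}^n$. Its coordinates are the *exogenous features*. An *input* $\iota$ assigns values to $|\iota|$ of them, the *givens*. A vector agreeing with $\iota$ is a *completion*. The completions in $E$ are the *answers*, and they form the set $E(\iota)$. The input is *consistent* if $|E(\iota)|\ge1$ and *well-posed* if $|E(\iota)|=1$.

For a consistent input, the answers are the maximum-likelihood completions under the uniform distribution on $E$. An instance of a law may repeat a feature.

**Def.** A *harmony function* is any $H:\{0,1\}^n\times Y\to\mathbb R$ with $Y$ finite. The set $Y$ holds the states of all atoms and endogenous features. The equilibrium at temperature $T>0$ is $p\propto e^{H/T}$. For $A\subseteq\{0,1\}^n$, I write $p(A)$ for $p(A\times Y)$.

**Def.** A *step* for $\iota$ at temperature $T$ is a Markov transition that keeps the givens fixed, preserves $p(\cdot\mid\iota)$, and changes at most one exogenous feature. It may otherwise act on $Y$ in any way.

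Steps need not be reversible, and they may depend on the input. In harmonium the features are independent given the atoms, so a parallel cycle is a succession of at most $n$ steps.

**Def.** A *relaxation machine* consists of $H$, $T$, and a sequence of steps for each input. Its *settling time* $\tau(\iota)$ is the least $t$ such that, from every state agreeing with $\iota$, an answer is visited within $t$ steps with probability at least $1/2$.

**Def.** A *cooling machine* takes its $u$th step at temperature $T_u$, with equilibrium $p_u$. The schedule $T_1\ge T_2\ge\cdots$ does not depend on the input. The unknown exogenous features are initially uniform. If $X_u$ is the state after step $u$, the *lag* at that step is

$$\Pr(X_u=x)\,/\,p_u(x\mid\iota),\quad\text{evaluated at }x=X_u.$$

A run *succeeds within budget $K$* if it visits an answer within $K$ steps and all lags up to then are at most $K$.

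**Def.** A family of machines is *small* if:

- $Y$ consists of polynomially many binary features;
- $H$ is a linear combination of polynomially many indicators of patterns of bounded length, with coefficients of polynomial bit length;
- each step is a heat bath update of one feature, taken in random or fixed cyclic order.

### Machines at Fixed Temperature

**Theorem 2: Relaxation.** *Fix $k\ge2$. Let $E$ be defined by clauses of length at most $k$, all of one of the three kinds in Class I. There is a small relaxation machine without endogenous features such that $\tau(\iota)=O(n^{k+3})$ for every consistent $\iota$. Its equilibrium given $\iota$ assigns the answers equal probabilities, totaling at least $1-2^{-n}$.*

**Def.** The *schema environment* has the $n=2m+1$ features $h,x_1,y_1,\dots,x_m,y_m$ and the laws

$$x_i\wedge y_i\to h,\qquad h\to x_i,\qquad h\to y_i\qquad(1\le i\le m).$$

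**Theorem 3: Trapping.** *For $m\ge3$, every relaxation machine has $\tau(\iota)\ge 2^{m/2}/(3n)$ on some well-posed input of the schema environment.*

### Machines That Cool

**Theorem 4: Propagation.** *Fix $k$, and let $E$ be defined by Horn clauses of length at most $k$. There is a small cooling machine that, on every consistent input and with probability at least $0.9$, succeeds within a polynomial budget and ends its schedule at an answer.*

**Theorem 5: Barrier.** *For all $\rho,\gamma>0$ there is $\delta>0$ such that the following holds for large $n$. Let $E$ be any environment with at least $e^{\rho n}$ states, any two differing in at least $\gamma n$ features. There is a distribution $\mu$ on consistent inputs, depending only on $E$, with these properties.*

**A:** *Every relaxation machine has $\tau(\iota)\ge e^{\delta n}$, except on inputs of total $\mu$-probability at most $e^{-\delta n}$.*

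**B:** *On an input drawn from $\mu$, every cooling machine succeeds within budget $e^{\delta n}$ with probability at most $e^{-\delta n}$. This remains true if $H$ changes between steps in any way independent of the input, or if lags are computed from the exogenous features alone.*

### Proofs of the Theorems

#### Theorem 1

I deduce this from Theorems 2–5. The upper bounds are Theorems 2 and 4, with 0 and 1 exchanged for dual Horn laws.

For the lower bounds, say that $\Gamma$ *defines* a relation if the relation can be written using laws of $\Gamma$, equality, the constants 0 and 1, conjunction, and existential quantification. I use two standard consequences of Post's (1941) classification and Geiger's (1968) correspondence; see Creignou, Kolaitis, and Zanuttini (2008).

- If $\Gamma$ is Horn and not in Class I, it defines $x\wedge y\to z$.
- If $\Gamma$ is in Class III, it defines $x\oplus y\oplus z=0$.

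Neither relation has a constant coordinate or two identical coordinates. Equality can therefore be removed from these definitions by identifying variables.

In Class II let $E$ be the schema environment, or its dual. In Class III let $E$ be a low-density parity-check code. There are such codes, for all large lengths $n$ divisible by a fixed integer, with $O(n)$ checks of bounded length and with rate and relative distance bounded away from zero (Gallager, 1963). Partial sums split each check into three-term equations.

In either case, replace each constraint by its definition. Make the quantified variables new features, and add two features to stand for the constants. The result is a $\Gamma$-environment $E'$ on $O(n)$ features, which projects onto $E$ when the last two features are given as 0 and 1.

Now clamp those two features and count the other new ones as part of $Y$. Any machine for $E'$ becomes a machine for $E$. Consistent inputs for $E$ are consistent for $E'$, and a visit to an answer of $E'$ is a visit to an answer of $E$. Theorems 3 and 5 give the lower bounds, with a smaller $\delta$. Padding with unconstrained features gives every large size. ∎

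#### Theorem 2

Call the first kind of clauses Case A and the second Case B. The third follows from Case B by exchanging 0 and 1.

*The harmony function.* A clause is *valid* if it holds throughout $E$. Set aside the features that are constant on $E$; all literals below concern the other features. Literal $a$ *entails* $b$ if $a\to b$ is valid.

Group two features in the same *block* if they are equal throughout $E$ or opposite throughout $E$. Arrange each block in a chain. A *break* in a state is a pair of neighbors in a chain that violate their relation.

In Case B, $E$ is closed under AND, so no clause $x\vee y$ is valid. Hence the features in a block are equal, and negative literals entail only negative literals.

Let $\mathcal C$ be the set of all valid clauses of the permitted kind and length whose literals lie in distinct blocks. The following observation will be used repeatedly:

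(∗) If a valid permitted clause has no two literals that are opposite on $E$, then keeping any one of its literals from each block it meets yields a member of $\mathcal C$.

A *fault* is a violated member of $\mathcal C$ or a wrong constant feature. Put

$$-H=\Phi=3\,(\text{number of faults})+(\text{number of breaks}).$$

Then $\Phi=O(n^k)$, and $\Phi$ vanishes on $E$. Conversely, suppose a state has no breaks and no wrong constant features, but violates a defining clause. Deleting the constant features from that clause and applying (∗) gives a fault. So $\Phi$ vanishes only on $E$.

Fix a consistent input, an answer $\mathbf c$, and a completion $\mathbf r\notin E$. Features on which $\mathbf r$ and $\mathbf c$ differ are not given.

*If $\mathbf r$ has a fault, some flip toward $\mathbf c$ lowers $\Phi$.* This is clear for a wrong constant feature. Otherwise choose a violated $C\in\mathcal C$, taking a negative clause in Case B if there is one. Let $a$ be a literal of $C$ that is true in $\mathbf c$. Among the literals entailed by $a$ and false in $\mathbf r$, choose $b$ maximal under entailment. It is true in $\mathbf c$.

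In Case B, $b$ has the sign of $a$. This was noted above for negative $a$. If $a$ is positive, then $C=\neg x\vee a$ and no negative member of $\mathcal C$ is violated. But $b=\neg w$ would make $\neg x\vee\neg w$ valid and violated, contrary to (∗).

Replacing $a$ by $b$ in $C$ thus gives a valid, permitted, violated clause. Suppose $b$ were opposite to another literal of $C$. Then $C$ would have only two literals, since longer clauses are negative. The literal $a$ would both entail and be entailed by the negation of the other literal, putting the two in one block, which is impossible. So by (∗), making $b$ true repairs a fault.

It also creates none. A newly violated clause $\neg b\vee b'$ would contradict the maximality of $b$. A newly violated longer clause would be negative and contain $\neg b$, so $b$ would be positive and $C=\neg x\vee a$. Replacing $\neg b$ by $\neg x$ would give a valid negative clause already violated by $\mathbf r$. By (∗), this contradicts the choice of $C$.

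A flip changes the number of breaks by at most 2, so $\Phi$ falls.

*The dynamics at zero temperature.* Select one of the $n$ features uniformly. Unless it is given, flip it with probability $1$, $1/2$, or $0$, according as $\Phi$ would fall, stay the same, or rise. A flip that preserves $\Phi$ preserves the number of faults. So if there is a fault, $\Phi$ falls within expected time $n$.

Suppose there are only breaks. Until $\Phi$ falls, each chain keeps its number of breaks. A chain with a break contains both features that agree with $\mathbf c$ and features that disagree. Flipping one of its members creates no fault, since an equivalent clause, using another member, would already be violated.

Follow a maximal run of features in this chain that disagree with $\mathbf c$. Let $Z$ be its length, reset to 0 when $\Phi$ falls. Each break bordering the run can move inward, by a flip that is neutral or, if $Z=1$, lowers $\Phi$. An outward move that does not lower $\Phi$ has probability at most $1/(2n)$ per break.

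Thus $Z$ increases only by 1, and

$$\Pr(\text{decrease})\ge\max\{\Pr(\text{increase}),\,1/(2n)\}.$$

It follows that $Z(2n-Z)\in[0,n^2]$ falls in expectation by at least $1/(2n)$ per step while $Z>0$. So $\Phi$ falls within expected time $2n^3$.

An answer is therefore reached in $O(n^{k+3})$ steps with probability at least $3/4$. A heat bath step at temperature $T$ can be coupled to differ from this dynamics with probability at most $e^{-1/T}$. The non-answers have equilibrium probability at most $2^ne^{-1/T}$. Taking $1/T$ to be a large enough constant multiple of $n$ proves both claims. ∎

#### Theorem 3

**Lemma.** *Let $A$ and $W$ be disjoint sets of completions of $\iota$. Suppose every path of single-feature changes through completions, from $A$ to an answer, meets $W$. If $\tau(\iota)$ is finite, then*

$$p(A)\le2\,\tau(\iota)\,p(W).$$

*Proof of Lemma:* Start from $p(\cdot\mid\iota)$ conditioned on $A$. This distribution is at most $p(\cdot\mid\iota)/p(A\mid\iota)$ pointwise, and every step preserves that bound. So after each step the machine is in $W$ with probability at most $p(W)/p(A)$. It must meet $W$ within $\tau(\iota)$ steps with probability at least $1/2$. ∎

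*Proof of Theorem 3:* The environment consists of the all-ones state $\mathbf 1$ and the states with $h=0$ and no complete pair. Let $\tau$ be the largest settling time of a well-posed input; we may assume it is finite.

Write $\mathbf 1^e$ for the state with only feature $e$ off, and choose $e$ to maximize $p(\mathbf 1^e)$. Let $S$ be the set of states with exactly one complete pair. Since $m\ge3$, no neighbor of $\mathbf 1$ is in $S$.

*Activation.* The input $x_i=y_i=1$ is well-posed, with answer $\mathbf 1$. Apply the Lemma with $A$ the set of its completions in $S$, and $W$ the set of its completions adjacent to $\mathbf 1$. Summing over $i$,

$$p(S)\le 2\tau\,mn\,p(\mathbf 1^e).$$

*Withdrawal.* Give $e$ the value 0, and give the value 1 to one member, other than $e$, of each pair. There are at least $2^{m-1}$ such inputs. Each is well-posed, has $\mathbf 1^e$ as a completion, and has an answer with no complete pair.

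A flip changes the number of complete pairs by at most one, so every path from $\mathbf 1^e$ to the answer meets $S$. A state in $S$ completes at most two of these inputs. Applying the Lemma to each input and summing,

$$2^{m-1}p(\mathbf 1^e)\le4\tau\,p(S).$$

Together these inequalities give $\tau^2\ge2^m/(16mn)\ge2^m/(8n^2)$. ∎

#### Theorem 4

Call the Horn clauses with a positive literal *rules*. Let $\mathbf c$ be the result of forward chaining from the features given as 1. It lies below every answer. It therefore respects the negative clauses and the features given as 0, and is itself an answer.

*Removing avalanches.* Introduce layers $\mathbf y^0,\dots,\mathbf y^n$ of *main features*, with $\mathbf y^0$ exogenous. There are $N=n(n+1)$ of them. List the following *main clauses* in order:

1. For $t=1,\dots,n$: the clauses $y^{t-1}_i\to y^t_i$, and each rule with its body in layer $t-1$ and its head in layer $t$.
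2. For $t=n-1,\dots,0$: the clauses $y^{t+1}_i\to y^t_i$.

Adding one clause changes the least model of the givens and the clauses so far at most at that clause's head. In the first part, this is because the head occurs in no body yet listed. That part leaves $\mathbf y^n=\mathbf c$ and every layer at most $\mathbf c$.

In the second part, a feature of layer $t$ is raised only when layer $t+1$ already equals $\mathbf c$. Since $\mathbf c$ is closed under the rules, no listed clause becomes violated. In the final least model, $\mathbf y^0=\mathbf c$.

*The machine.* Give each main feature $L$ private *satellite* features. Form a list $C_1,\dots,C_J$ of clauses, divided into *rounds*, each with a *current* main feature $v$:

- First comes a round for each $v$, listing $v\to s$ for its satellites $s$.
- Then comes a round for each main clause $\beta\to v$, in order. It lists $\beta\to s$ for the satellites $s$ of $v$, followed by $\beta\to v$.

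With $\Lambda=4^L$, put

$$H=-\sum_{j=1}^J\Lambda^{-j}\,[C_j\text{ is violated}].$$

Stage $j$ of the schedule consists of $L$ cyclic sweeps at temperature $\Lambda^{-j}/(2L)$. A sweep visits each main feature and then its satellites, leaving givens unchanged. The total number of steps is $t^*\le n^{O(1)}L^3$. Choose $L=O(\log n)$ with $2^L\ge100\,t^*$.

*An ideal process.* Attach an independent fair coin to every update, and start all unknown features with fair coins too. In stage $j$, the ideal update finds the first of $C_1,\dots,C_j$ whose truth differs between the two values of the feature, and satisfies that clause. If there is none, it uses the coin.

In the first situation, the gap in $H/T$ is at least $L$. In the second, it is at most $4L/\Lambda$. So the real and ideal updates can be coupled to differ with probability at most $2^{-L}$.

Let $G$ be the event that:

- the two processes agree throughout;
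- in no sweep are the $L$ satellite coins of any main feature all 1;
- each main feature has a coin equal to 0 during the last stage of its first round.

Then $\Pr(G)\ge1-3t^*2^{-L}\ge0.97$.

Call a main feature *untouched* before its first round. Call it *on* if it and its satellites equal 1. Call it *off* if it equals 0 and its satellites show their latest coins. I claim that on $G$:

- $C_j$ holds from the end of stage $j$ onward;
- after each round, a touched feature is on if it is 1 in the current least model, and off otherwise;
- during a round, only the current feature can change its status.

The proof is by induction on the rounds. Once an initial segment of the listed clauses holds, the ideal update preserves it. Hence features that are on stay on, since the givens and earlier clauses force them.

Consider an off feature for which no listed clause with a true body has it or one of its satellites as head. Its satellites follow their coins. These are never all 1, so the clauses $v\to s$ keep it at 0. This covers every off feature other than the current one, because both the old and the new least model satisfy the earlier main clauses.

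It remains to follow the current feature $v$. Satellites occur only as heads, so a violated clause with a satellite as head is repaired within one sweep.

In its first round, $v$ becomes on if it is given as 1. Otherwise it is 0 after the zero coin in the last stage, its satellites are then refreshed, and it remains off.

In a round for $\beta\to v$, no status changes if $v$ is on or $\beta$ is false. Otherwise the satellites of $v$ are raised in turn. Then $v$ is raised, if it has not risen already. This violates no earlier clause, because it produces the new least model. The claim follows, and on $G$ the machine ends at $\mathbf c$.

*The lag.* Fix a step $u$ in stage $j$. Leave out the current feature and its satellites. Of the rest, let $f$ count the satellites of off features, the untouched main features that are not given, and the satellites of untouched features. On $G$ these $f$ features show specified independent coins, so for every $x$,

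$$\Pr(G,\ X_u=x)\le2^{-f}.$$

Let $Q$ be the set of states that agree with $\iota$ and satisfy $C_1,\dots,C_{j-1}$. On $G$ we have $X_u\in Q$. Within $Q$, an on feature and its satellites have one configuration, and an off feature and its satellites have at most $2^L+1$. Thus

$$|Q|\le2^{L+1}\,2^f\,(1+2^{-L})^N\le2^{L+2+f}.$$

Each state in $Q$ has weight $e^{H/T}$ between $e^{-4L}$ and 1. The other states agreeing with $\iota$ have total weight at most $2^{N(L+1)}e^{-2L\Lambda}\le1$. Hence

$$\Pr(G,\ X_u=x)\le K_0\,p_u(x\mid\iota),\qquad K_0=e^{4L}2^{L+3}.$$

The states with lag above $K$ have equilibrium probability at most $1/K$. So the probability that $G$ holds and some lag exceeds $K$ is at most $t^*K_0/K$. The polynomial budget $K=20\,t^*K_0$ makes this $0.05$. ∎

#### Theorem 5

*A spread subfamily.* Put $\lambda=\rho/2$ and $\alpha=\lambda/4$; necessarily $\rho\le\ln2$. Choose an input $\iota_0$ that maximizes $|E(\iota_0)|\,e^{\lambda|\iota_0|}$. Then $|E(\iota_0)|\ge e^{\rho n/2}\ge2$. Every $\sigma$ that extends $\iota_0$ by $g$ givens satisfies

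$$|E(\sigma)|\le e^{-\lambda g}\,|E(\iota_0)|.\tag{1}$$

From now on all states complete $\iota_0$. Let $N\ge\gamma n$ be the number of features it leaves unknown, and set

$$d=\Big\lfloor\frac{\gamma n}{4}\Big\rfloor,\qquad w=\frac d{2N},\qquad \ell=\Big\lfloor\frac{\lambda d}{8\ln(1/\alpha)}\Big\rfloor .$$

Note that $\ell\le d$, and that $w\ell$ is at least a positive constant times $n$. Let $\omega$ be a list of $\ell$ literals, drawn independently and uniformly from the $2N$ literals on the unknown features.

*The list is consistent often enough.* I claim that

$$\Pr(\iota_0\cup\omega\text{ is consistent})\ge2^{-w\ell/2}.\tag{2}$$

Call a consistent input *balanced* if each value of each unknown feature occurs in at least a fraction $\alpha$ of its answers. An input can be balanced by repeatedly giving an offending feature its majority value. Each such given retains a fraction at least $1-\alpha\ge e^{-\lambda/2}$ of the answers.

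Read $\omega$ in order, maintaining a balanced extension $\sigma_i$ of $\iota_0$ that includes the first $i$ literals. If the next literal contradicts $\sigma_i$, stop. Otherwise add it and rebalance. If $\sigma_i$ has $g_i$ givens beyond $\iota_0$, then

$$|E(\sigma_i)|\ge\alpha^ie^{-\lambda g_i/2}\,|E(\iota_0)|.$$

Comparing with (1) gives $g_i\le2i\ln(1/\alpha)/\lambda\le d/4$. Each literal therefore stops the process with probability at most $d/(8N)=w/4$. Since $(1-w/4)^\ell\ge2^{-w\ell/2}$, (2) follows.

Let $\mu$ be the distribution of $\iota_0\cup\omega$, conditioned on consistency.

*Counting near misses.* Let $\Sigma$ be the set of states at Hamming distance exactly $d$ from $E(\iota_0)$. Each $\mathbf r\in\Sigma$ has a unique nearest member $\mathbf c(\mathbf r)$ of $E(\iota_0)$. The two differ on a set $D(\mathbf r)$ of $d$ features. Define the *wall*

$$W_\omega=\{\mathbf r\in\Sigma:\ \mathbf r\text{ and }\mathbf c(\mathbf r)\text{ both satisfy }\omega\}.$$

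Let $q$ be any nonnegative measure on states. Conditioning it on a set of measure zero is taken to give zero.

Fix $j\ge1$ and $\mathbf r\in W_\omega$. No literal of $\omega$ concerns $D(\mathbf r)$. Insert into $\omega$, at any positions, $j$ literals that concern $D(\mathbf r)$ and are true in $\mathbf r$, allowing repetitions. This produces $\binom{\ell+j}{j}d^j$ distinct lists $\omega'$. Each satisfies $q(\mathbf r\mid\omega')\ge q(\mathbf r\mid\omega)$.

The pair $(\omega',\mathbf r)$ determines $\omega$, by deletion of the literals on $D(\mathbf r)$. Therefore

$$\binom{\ell+j}{j}d^j\sum_\omega q(W_\omega\mid\omega)\ \le\ \sum_{\omega'}\sum_{\mathbf r}q(\mathbf r\mid\omega')\ \le\ (2N)^{\ell+j},$$

where $\omega'$ ranges over all lists of length $\ell+j$. For $j=\lfloor w\ell\rfloor$,

$$\binom{\ell+j}{j}w^j\ge\frac{j^j}{j!}\ge2^{j-1}\ge2^{w\ell-2}.$$

So the average of $q(W_\omega\mid\omega)$ over all lists is at most $2^{2-w\ell}$. By (2),

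$$\mathbb E_\mu\,q(W_\omega\mid\omega)\le\eta:=2^{2-w\ell/2}\qquad\text{for every }q.\tag{3}$$

Choose $\delta>0$, depending only on $\rho$ and $\gamma$, so that $\eta\le e^{-4\delta n}$ for large $n$.

For a consistent input, $W_\omega$ is exactly the set of completions at distance $d$ from the set of answers. Let $F_\omega$ be the set of completions at greater distance. Every path from $F_\omega$ to an answer meets $W_\omega$.

*Part A:* Apply (3) with $q$ the restriction of $p$ to $\Sigma$. Every completion in $\Sigma$ lies in $W_\omega$ or $F_\omega$, so

$$\mathbb E_\mu\,\frac{p(W_\omega)}{p(W_\omega)+p(F_\omega)}\le\eta.$$

By Markov's inequality, the ratio is at most $e^{-3\delta n}$ except with probability $e^{-\delta n}$. The Lemma then gives $\tau\ge(e^{3\delta n}-1)/2\ge e^{\delta n}$.

*Part B:* Each input leaves at least $N-\ell\ge3d$ unknowns. The balls of radius $d$ about its answers are disjoint, and each has at most twice as many points as its outer sphere. So (3), with $q$ uniform, shows that the machine starts outside $F_\omega$ with probability at most $2\eta$.

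A successful run that starts in $F_\omega$ must visit the wall at some step $u\le K$, with lag at most $K$. For each $u$, the definition of lag bounds the probability of this by $K\,p_u(W_\omega\mid\iota)$. The same bound holds for lags computed from the exogenous features.

Since $p_u$ does not depend on the input, (3) applies to it, whatever harmony function it comes from. The probability of success is therefore at most $(2+K^2)\eta$. For $K=e^{\delta n}$ and large $n$, this is at most $e^{-\delta n}$. ∎
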